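# Sample Compression for the Feasibility Analysis of Distributionally Robust Safe Stabilizing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of its data a distributionally robust safe stabilizing controller must keep in order to decide its own feasibility at every state. We consider conditional value-at-risk constraints with risk level $\epsilon\le 1/2$, affine in the input and in an uncertain parameter of dimension $k\ge2$, over a 1-Wasserstein ball built from $N$ samples of norm at most $D$. We allow an error $\eta$ in the radius of the ball. In the worst case over sample sets, the number of reweighted samples that must be kept is
$$\min\Big\{N,\ (\epsilon D/\eta)^{\frac{k-1}{2}},\ \epsilon^{\frac{k}{k+2}}(D/\eta)^{\frac{2(k-1)}{k+2}}\Big\},$$
up to rounding and factors that depend only on $k$. One selection serves all states and all such constraints. No encoding of the data can save more than a logarithmic factor in memory. For bounded uncertainty and a tolerance proportional to the standard radius of order $N^{-1/k}$, it suffices to keep $O(N^{4/15})$ samples. Finally, we bound the effect of the compression on the controller.

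## I. Introduction

A controller that enforces distributionally robust safety and stability constraints solves a second-order cone program (SOCP) at every state it visits. Each uncertainty sample adds variables and constraints to this program, so the data that reduces conservativeness also slows the controller down. Mestres, Long, Atanasov, and Cortés [1] address this with feasibility checks that are cheaper than the SOCP. Their necessary condition goes through the samples one at a time, and their two sufficient conditions use only the largest sample norm or the number of samples. Each check is one-sided, and all three can be inconclusive.

The samples stay the same while the state changes, so they can be summarized once, offline. This suggests the question studied here: *how much of the data must a feasibility check retain to be conclusive at every state, up to a prescribed error in the Wasserstein radius?*

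*Literature Review:* Control Lyapunov function (CLF) and control barrier function (CBF) conditions lead to quadratic programs when the model is known [3], and to SOCPs under Gaussian process [4] or Wasserstein [2], [5] descriptions of the uncertainty. Classical scenario reduction replaces the empirical distribution by one that is close in Wasserstein distance [6]. Other approaches aggregate the scenarios that cannot affect a tail risk measure [7], or build coresets for a given Wasserstein robust loss [8].

The conditional value-at-risk (CVaR) of a linear function is the support function of a convex set, known as a zonoid trimmed region [9] or a metronoid [10]. For $\epsilon\le1/N$ this set is the convex hull of the samples, and polytope approximation applies [11], [12]. For general $\epsilon$, the best bound we know of in fixed dimension comes from the approximation of zonoids by zonotopes. That problem was settled by Bourgain, Lindenstrauss, and Milman [13], Matoušek [14], and Siegel [15], and its memory version is studied in [16]. Applied in $\mathbb R^{k+1}$, these results preserve $\mathbb E(v^T\xi-t)_+$ for all $(v,t)$ and require $O((D/\eta)^{2k/(k+3)})$ points. They do not exploit the fact that CVaR involves a single quantile in each direction. The obstacle to doing so is that this quantile moves when the samples are reweighted.

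*Statement of Contributions:* Let $k\ge2$ and $\epsilon\in(0,1/2]$, and let the samples have norm at most $D$. For a tolerance $\eta$ on the radius, define
$$S=\min\Big\{N,\ (\epsilon D/\eta)^{\frac{k-1}{2}},\ \epsilon^{\frac{k}{k+2}}(D/\eta)^{\frac{2(k-1)}{k+2}}\Big\}.\tag{1}$$
Our first contribution shows that $C\lceil S\rceil$ reweighted samples reproduce, within this tolerance, the feasible set of the program in [1] at every state (Theorem IV.7). Compared with the zonoid bound, this lowers the exponent of $D/\eta$ for every $k\geq 2$ and gains a positive power of $\epsilon$.

Our second contribution is a matching worst-case lower bound. Some sample sets require $\lfloor cS\rfloor$ samples, and for one fixed pair of constraints every test requires $\lfloor cS\rfloor$ bits (Theorem IV.9). Our final contribution bounds the distance between the compressed and the original controllers under strict feasibility (Proposition V.1).

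The constants $c$ and $C$ depend only on $k$. We do not optimize them, and we do not analyze the offline cost of selecting the samples.

## II. Preliminaries

We write $[M]=\{1,\dots,M\}$ and $(t)_+=\max(t,0)$. The Euclidean norm is $\|\cdot\|$, the closed unit ball of $\mathbb R^k$ is $\mathbb B$, and $\Sigma=\{v\in\mathbb R^k:\|v\|_\infty=1\}$. Throughout, $k\ge2$, $\epsilon\in(0,1/2]$, and
$$d=k-1,\qquad T=\frac1\epsilon,\qquad \gamma=\frac{d+3}{2d}.$$
All constants are positive and depend only on $k$. The constants $c$ and $C$ may change from line to line, whereas numbered ones are fixed.

### A. Distributionally Robust Safety and Stability Constraints

Consider the system
$$\dot x=\Big(F(x)+\sum_{j=1}^kW_j(x)\xi_j\Big)\underline u,\qquad \underline u=[1;u],$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and uncertain parameter $\xi\in\mathbb R^k$. Its CLF and CBF conditions have the form $G_l\le0$, $l\in[M]$, where [1], [2]
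$$G_l(x,u,\xi)=\underline u^Tq_l(x)+\underline u^TR_l(x)\xi .$$
Let $\mathcal W_1$ be the 1-Wasserstein distance on Euclidean $\mathbb R^k$. For a finitely supported distribution $\mathbb Q$ and a radius $r\ge0$, define
$$\mathcal U(x;\mathbb Q,r)=\Big\{u:\sup_{\mathcal W_1(\mathbb P,\mathbb Q)\le r}\operatorname{CVaR}^{\mathbb P}_{1-\epsilon}\big(G_l(x,u,\xi)\big)\le0\ \ \forall l\in[M]\Big\}.$$
Let $\hat{\mathbb P}_N$ be the empirical distribution of the samples and $u_{\rm nom}$ a nominal controller. The controller studied in [1] is
$$u^*(x)=\arg\min\big\{\|u-u_{\rm nom}(x)\|^2:u\in\mathcal U(x;\hat{\mathbb P}_N,r)\big\}.\tag{2}$$

### B. CVaR of Linear Functions

It is convenient to divide probabilities by $\epsilon$. For a finitely supported measure $\mu$ of mass $T$, let
$$\Phi_\mu(v,t)=t+\int(v^T\xi-t)_+\,d\mu,\qquad H_\mu(v)=\min_t\Phi_\mu(v,t).$$
Then $H_{\mathbb Q/\epsilon}(v)=\operatorname{CVaR}^{\mathbb Q}_{1-\epsilon}(v^T\xi)$, and the $l$-th constraint in $\mathcal U(x;\mathbb Q,r)$ reads (cf. [2])
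$$\underline u^Tq_l(x)+H_{\mathbb Q/\epsilon}(v)+\frac r\epsilon\|v\|\le0,\qquad v=R_l(x)^T\underline u.\tag{3}$$
Indeed, $(v^T\xi-t)_+$ is $\|v\|$-Lipschitz in $\xi$, so CVaR changes by at most $r\|v\|/\epsilon$ over the ball. Translating the upper $\epsilon$-tail by a distance $r/\epsilon$ along $v$ attains this value. With one set of auxiliary variables per constraint, (3) gives an SOCP whose size is linear in the number of atoms of $\mathbb Q$.

The function $\Phi_\mu(v,\cdot)$ is convex. Its left derivative is $1-\mu\{v^T\xi\ge t\}$ and its right derivative is $1-\mu\{v^T\xi>t\}$. Let $t_v$ be its largest minimizer, which equals $v^T\xi$ for some atom $\xi$, and put $\ell_v(\xi)=v^T\xi-t_v$. Then
$$\mu\{\ell_v>0\}\le1\le\mu\{\ell_v\ge0\}.\tag{4}$$
Hence there is a function $f_v$ with values in $[0,1]$ and $\int f_v\,d\mu=1$ that equals $1$ where $\ell_v>0$ and $0$ where $\ell_v<0$. Put $z_v=\int f_v\xi\,d\mu$. For any affine function $\ell(\xi)=v'^T\xi-t$,
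$$\Phi_\mu(v',t)-v'^Tz_v=\int(\ell_+-f_v\ell)\,d\mu .\tag{5}$$
The integrand is nonnegative, and it vanishes for $\ell=\ell_v$. It stays nonnegative if $f_v$ is replaced by any function with values in $[0,1]$. Thus $H_\mu$ is the support function of
$$Z_\mu=\Big\{\int f\xi\,d\mu:\ 0\le f\le1,\ \int f\,d\mu=1\Big\},\tag{6}$$
and $H_\mu(v)=v^Tz_v$, cf. [9], [10]. In particular,
$$0\le H_\mu(v')-v'^Tz_v\le(v'-v)^T(z_{v'}-z_v).\tag{7}$$

### C. Tools from Convex Geometry and Discrepancy Theory

We use four known results.

**(T1)** *Polytope approximation* [11]. Let $Z\subseteq\mathbb B$ be nonempty, compact, and convex, and let $\rho\in(0,1]$. There are at most $C\rho^{-d/2}$ supporting halfspaces of $Z$ whose intersection lies in $Z+\rho\mathbb B$.

**(T2)** *Dudley's entropy bound* [19, Sec. 8.1]. Let $\chi$ be standard Gaussian in $\mathbb R^s$, and let $\mathcal A\subset\mathbb R^s$ be bounded with $0\in\mathcal A$. Then $\mathbb E\sup_{a\in\mathcal A}|a^T\chi|\le C\int_0^\infty\sqrt{\log\mathcal N(\alpha)}\,d\alpha$, where $\mathcal N(\alpha)$ is the Euclidean covering number of $\mathcal A$ at radius $\alpha$.

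**(T3)** *Gaussian correlation* [18]. The standard Gaussian measure of an intersection of finitely many closed, origin-symmetric convex sets is at least the product of their measures.

**(T4)** *Partial coloring* [17, Thm. 8 and the paragraph before it]. There are absolute constants $c_0,s_0$ with the following property. Let $s\ge s_0$, let $\mathcal C\subseteq\mathbb R^s$ be closed, origin-symmetric, and convex with Gaussian measure at least $e^{-c_0s}$, and let $E$ be a subspace of codimension at most $c_0s$. Then some point of $\mathcal C\cap E\cap[-1,1]^s$ has at least $c_0s$ coordinates in $\{-1,1\}$.

## III. Problem Statement

Suppose that the $N$ samples lie in $D\mathbb B$, with repetitions allowed, and fix a tolerance $\eta\in(0,r]$. A distribution $\mathbb Q$ supported on the samples is an *$\eta$-summary* if
$$\mathcal U(x;\hat{\mathbb P}_N,r+\eta)\subseteq\mathcal U(x;\mathbb Q,r)\subseteq\mathcal U(x;\hat{\mathbb P}_N,r-\eta)\tag{8}$$
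for all constraint data $\{q_l,R_l\}$ and all states $x$. A summary therefore remains valid if the model, the CLF, or the obstacles change.

One could also store something other than samples. For given constraint data, an *$\eta$-test with $B$ bits* maps each sample set to a string in $\{0,1\}^B$, and later answers queries $x$ from that string alone. It may depend on $N,\epsilon,r,\eta$, and $D$, and its running time is unrestricted. It must answer "feasible" if $\mathcal U(x;\hat{\mathbb P}_N,r+\eta)\ne\emptyset$ and "infeasible" if $\mathcal U(x;\hat{\mathbb P}_N,r-\eta)=\emptyset$.

We seek the number of atoms that an $\eta$-summary needs in the worst case, and the memory that an $\eta$-test needs.

## IV. Feasibility Analysis

We first restate both questions geometrically. Let
$$\operatorname{dist}(\mu,\nu)=\sup_{v\ne0}\frac{|H_\mu(v)-H_\nu(v)|}{\|v\|}\le\sup_{v\in\Sigma}|H_\mu(v)-H_\nu(v)|.$$
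This is the Hausdorff distance between $Z_\mu$ and $Z_\nu$. For the lower bounds we use a scalar input, the state $x=(v,\vartheta)\in\mathbb R^{k+1}$, and the constraints
$$G_1=v^T\xi-u,\qquad G_2=u-\vartheta.\tag{9}$$
They ask a bounded input to overcome an uncertain drift, as a CBF condition does on the boundary of the safe set.

**Lemma IV.1** *(Geometric form of the problem):*

(i) A distribution $\mathbb Q$ satisfies (8) for all data and states if and only if $\operatorname{dist}(\hat{\mathbb P}_N/\epsilon,\mathbb Q/\epsilon)\le\eta/\epsilon$. In particular, this property does not depend on $r\ge\eta$.

(ii) An $\eta$-test for (9) assigns different strings to sample sets with $\operatorname{dist}(\hat{\mathbb P}_N/\epsilon,\hat{\mathbb P}'_N/\epsilon)>2\eta/\epsilon$.

*Proof:* Sufficiency in (i) follows from (3). For the data (9),
$$\mathcal U(x;\mathbb Q,r)=\big[H_{\mathbb Q/\epsilon}(v)+r\|v\|/\epsilon,\ \vartheta\big],$$
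and taking $\vartheta$ large gives necessity.

For (ii), exchange the two sample sets if needed and pick $v$ with $H_{\hat{\mathbb P}_N/\epsilon}(v)-H_{\hat{\mathbb P}'_N/\epsilon}(v)>2\eta\|v\|/\epsilon$. At $\vartheta=H_{\hat{\mathbb P}'_N/\epsilon}(v)+(r+\eta)\|v\|/\epsilon$, the two sets require opposite answers. ∎

After dividing the samples by $D$, we may work with measures $\mu$ of mass $T$ on $\mathbb B$. A *reweighting* of $\mu$ is a measure of mass $T$ supported on its atoms. The required accuracy becomes $\rho=\eta/(\epsilon D)$, and (1) becomes
$$S=\min\Big\{N,\ \rho^{-d/2},\ T\big(T^{-2/d}/\rho\big)^{1/\gamma}\Big\}.\tag{10}$$
The last two terms coincide for $k=2$. For $k\ge3$, the last one is the smaller exactly when $\rho<T^{-2/d}$.

### A. Sufficient Number of Samples

The following observation is a form of Minty's parametrization [20], which also underlies [11].

**Lemma IV.2** *(Partition of direction–point pairs):* For $0<\delta\le4k$, the set $\Sigma\times2\mathbb B$ splits into at most $C\delta^{-d}$ classes such that $(v-v')^T(z-z')\le\delta^2$ whenever $(v,z)$ and $(v',z')$ lie in the same class.

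*Proof:* Assign each $v$ to a facet of the cube $[-1,1]^k$ containing it, and let $\pi$ delete the coordinate that is constant on that facet. Within one facet,
$$4(v-v')^T(z-z')=4\,\pi(v-v')^T\pi(z-z')\le\|\pi(v+z)-\pi(v'+z')\|^2.$$
The points $\pi(v+z)$ lie in $[-3,3]^d$, which splits into at most $C\delta^{-d}$ sets of diameter at most $2\delta$. ∎

Our first bound does not depend on $T$.

**Proposition IV.3** *(Compression by moment matching):* For $\rho\in(0,1]$, every $\mu$ has a reweighting $\nu$ with at most $C\rho^{-d/2}$ atoms and $\operatorname{dist}(\mu,\nu)\le\rho$.

*Proof:* Apply Lemma IV.2 with $\delta^2=\rho$ to the pairs $(v,z_v)$. Let $V\subset\Sigma$ consist of one direction from each resulting class, together with the normals given by (T1) for $Z_\mu$. By Carathéodory's theorem, some reweighting $\nu$ with at most $(k+1)|V|+1$ atoms satisfies
$$\int f_v\,d\nu=1,\qquad\int f_v\xi\,d\nu=z_v\qquad\forall v\in V.$$
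For $v\in V$ we get $H_\nu(v)\le t_v+\int f_v\ell_v\,d\nu=H_\mu(v)$, so $Z_\nu\subseteq Z_\mu+\rho\mathbb B$. Conversely, each $v'\in\Sigma$ shares a class with some $v\in V$. Since $z_v\in Z_\nu$, (7) gives $H_\nu(v')\ge v'^Tz_v\ge H_\mu(v')-\rho$. ∎

To obtain the third term of (10), we sort the atoms by how far they reach into a tail. Define the *height* of an atom by
$$a(\xi)=\sup_{v\in\Sigma}\ell_v(\xi)\le2\sqrt k .$$

**Lemma IV.4** *(Mass of high atoms):* There is $C_1\ge1$ such that $\mu\{a>w/4\}\le C_1w^{-d/2}$ for all $w>0$.

*Proof:* We may assume $w\le8\sqrt k$. For each atom with $a(\xi)>w/4$, pick $v(\xi)\in\Sigma$ with $\ell_{v(\xi)}(\xi)>w/4$. Apply Lemma IV.2 with $\delta^2=w/2$ to the pairs $(v(\xi),\xi)$. Two pairs $(v,\xi)$ and $(v',\xi')$ in one class satisfy
$$\ell_v(\xi')+\ell_{v'}(\xi)=\ell_v(\xi)+\ell_{v'}(\xi')-(v-v')^T(\xi-\xi')>0,$$
so $\ell_v(\xi')>0$ or $\ell_{v'}(\xi)>0$. If $A$ is the set of atoms in the class, (4) yields
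$$\mu(A)^2\le2\int_A\mu\{\ell_{v(\xi)}>0\}\,d\mu(\xi)\le2\mu(A).$$
Each of the at most $Cw^{-d/2}$ classes thus has mass at most $2$. ∎

The next lemma groups directions whose quantile hyperplanes are nearly parallel over a cap of a given polytope. It is related to the cap coverings of [21], and its proof uses the exponential family of [22].

**Lemma IV.5** *(Partition adapted to caps):* Let $K\subseteq\mathbb B$ be a polytope with more than one point, and let $0<\delta^2\le w\le8\sqrt k$. Put
$$h_v=\max_K\ell_v,\qquad K_v=\{\xi\in K:\ell_v(\xi)\ge h_v-20w\}.$$
Then $\Sigma$ splits into at most $C\delta^{-d}$ classes such that, for $v,v'$ in the same class,

(a) $H_\mu(v')-v'^Tz_v\le\delta^2$;

(b) $|\ell_{v'}-\ell_v-(h_{v'}-h_v)|\le\delta\sqrt w$ on $K_v$;

(c) $\ell_{v'}\le h_{v'}-19w$ on $K\setminus K_v$.

*Proof:* Let $\omega=20w$, and measure volume in the affine hull of $K$. Let $p_v$ be the probability density on $K$ proportional to $e^{v^T\xi/\omega}$, and let $y_v$ be its mean. Let $\xi^0$ maximize $\ell_v$ on $K$.

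By convexity, the set $\{\xi\in K:\ell_v\ge h_v-j\omega\}$ lies in $\xi^0+j(K_v-\xi^0)$ for $j\geq1$. Therefore
$$\int_Ke^{(\ell_v-h_v)/\omega}\le\operatorname{vol}(K_v)\sum_{j\ge1}j^ke^{1-j},$$
and so $p_v\ge c/\operatorname{vol}(K_v)$ on $K_v$.

Let $O$ be the oscillation (maximum minus minimum) of $(v'-v)^T\xi$ on $K_v$. The function $\lambda=\log(p_{v'}/p_v)$ is affine and has oscillation $O/\omega$ on $K_v$. If $\xi^*$ maximizes $|\lambda|$ on $K_v$, then $|\lambda|\ge O/(4\omega)$ on $\frac34\xi^*+\frac14K_v$. This subset of $K_v$ has volume at least $4^{-k}\operatorname{vol}(K_v)$. Since $\lambda(e^\lambda-1)\ge\frac12\min(\lambda^2,1)$,
$$(v'-v)^T(y_{v'}-y_v)=\omega\int_K\lambda(e^\lambda-1)\,p_v\ge c\min(O^2/w,\,w).\tag{11}$$

Apply Lemma IV.2 to the pairs $(v,y_v+z_v)$, with a small constant multiple of $\delta$ in place of $\delta$. The contributions of $y$ and $z$ are both nonnegative, by (11) and (7). Within each class we thus obtain (a) and $O\le\delta\sqrt w\le w$.

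If $\xi\in K\setminus K_v$, the segment from $\xi^0$ to $\xi$ contains a point $\xi^1\in K_v$ with $v^T(\xi^1-\xi^0)=-20w$. Then $v'^T(\xi^1-\xi^0)\le-19w$. Continuing along the segment gives $v'^T(\xi-\xi^0)\le-19w$, which proves (c).

By (c), both $h_v$ and $h_{v'}$ are attained on $K_v$. Their difference $h_{v'}-h_v$ therefore lies in the range of $\ell_{v'}-\ell_v$ on $K_v$, an interval of length $O$. This proves (b). ∎

We now remove atoms by partial coloring, the method used for zonoids in [14], [15]. Two further ingredients are needed here: a count of the directions at several scales, and constraints that keep the quantiles from moving far.

**Proposition IV.6** *(One reduction step):* Let $k\ge3$. There is $C_2$ with the following property. Let $w\in(0,8\sqrt k]$, and let $I$ be a set of $s\ge C_2w^{-d/2}$ atoms of $\mu$, each of height at most $w$ and mass at most $\beta=C_1w^{-d/2}/s$. Then some reweighting $\nu$ agrees with $\mu$ outside $I$, vanishes on at least $cs$ atoms of $I$, and satisfies
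$$\operatorname{dist}(\mu,\nu)\le C\,w^{-(d-1)/4}s^{-\gamma}.$$

*Proof:* Put $\delta=\Lambda s^{-1/d}$ and $\theta=\delta^3\sqrt w$. The constant $\Lambda$ is chosen in Step 3, and $C_2$ is chosen afterwards. Taking $C_2$ large makes $s$ as large, and $\delta/\sqrt w\le\Lambda C_2^{-1/d}$ as small, as we wish.

Let $J\ge0$ be the largest integer with $2^J\delta\le\sqrt w$, and put $b_j=2^j\delta\sqrt w$ for $0\le j\le J$. Thus $w/2<b_J\le w$. A *$j$-class* is a class given by Lemma IV.5 for $K=\operatorname{conv}I$, with $2^j\delta$ in place of $\delta$.

The height assumption gives $h_v\le w$ for all $v\in\Sigma$. By (c), for $v,v'$ in the same $j$-class, including $v'=v$,
$$\ell_{v'}\le-18w\quad\text{on }K\setminus K_v.\tag{12}$$

*Step 1: Cells of directions.* Define the slabs
$$P_j(v)=\{\xi\in I:|\ell_v(\xi)|\le16b_j\}\subseteq K_v.$$
Let $j(v)$ be the least $j<J$ with $\mu(P_j(v))>\theta/b_j^2$, and let $j(v)=J$ if there is none. By minimality,
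$$j(v)=j\ge1\quad\Longrightarrow\quad\mu\{\xi\in I:|\ell_v(\xi)|\le8b_j\}\le4\theta/b_j^2.\tag{13}$$
Group the directions with $h_v\ge0$ into *cells*. Two directions share a cell if they have the same index $j=j(v)$, the same $j$-class, and the same value of $\lfloor h_v/b_j\rfloor$.

We count the cells of index $j$ within one $j$-class. For $j=J$ there are at most two. Let $j<J$, and suppose that there are at least $40q$. Then we can pick $v_1,\dots,v_q$ from these cells with $h_{v_{i+1}}-h_{v_i}>39b_j$. By (b),
$$|\ell_{v_{i'}}-(h_{v_{i'}}-h_{v_i})|\le17b_j\quad\text{on }P_j(v_i).$$
Hence the slabs $P_j(v_i)$ are disjoint. Moreover, for $1<i<q$ we have $f_{v_1}=0$ and $\ell_{v_q}\ge(q-i)b_j$ on $P_j(v_i)$. Each slab has mass greater than $\theta/b_j^2$, so (a) and (5) give
$$4^j\delta^2\ge H_\mu(v_q)-v_q^Tz_{v_1}\ge\sum_{1<i<q}(q-i)\frac{\theta}{b_j}=\frac{(q-1)(q-2)}2\,2^{-j}\delta^2.$$
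Thus $q\le C2^{3j/2}$. Since $d\ge2$, the total number of cells is at most
$$C\sum_{j\ge0}(2^j\delta)^{-d}\,2^{3j/2}\le C\Lambda^{-d}s,\tag{14}$$
with $C$ independent of $\Lambda$.

*Step 2: Confining the quantiles.* We look for $\nu$ equal to $(1+\chi)\mu$ on $I$ and to $\mu$ elsewhere, with $\chi\in[-1,1]^I$. We require $\nu$ to have mass $T$.

In each cell, pick a direction $v_0$ and write $\ell_0=\ell_{v_0}$, $f_0=f_{v_0}$, and $b=b_{j(v_0)}$. For each cell we require
$$\int_I\phi\,d(\nu-\mu)=0\quad\text{for }\phi=f_0,\ \ f_0\xi,\ \ \mathbf 1\{\ell_0>2b\},\ \ \mathbf 1\{\ell_0\ge-2b\}.\tag{15}$$
These are $k+3$ homogeneous linear equations in $\chi$.

Let $v$ lie in the cell. By (b), $|\ell_v-\ell_0|\le2b$ on $K_{v_0}$. Together with (12), this gives the following inclusions between subsets of $I$:
$$\{\ell_v>4b\}\subseteq\{\ell_0>2b\}\subseteq\{\ell_v>0\},\qquad\{\ell_v\ge0\}\subseteq\{\ell_0\ge-2b\}\subseteq\{\ell_v\ge-4b\}.$$
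Since $\nu=\mu$ outside $I$, (15) and (4) imply $\nu\{\ell_v>4b\}\le1\le\nu\{\ell_v\ge-4b\}$. Therefore
$$\Phi_\nu(v,\cdot)\text{ has a minimizer in }[t_v-4b,\ t_v+4b].\tag{16}$$

For $t$ in this interval, let $\ell(\xi)=v^T\xi-t$ and $g_{v,t}=\ell_+-f_0\ell$. By (15),
$$\Phi_\nu(v,t)-\Phi_\mu(v,t)=X_{v,t}(\chi):=\int_I\chi\,g_{v,t}\,d\mu.\tag{17}$$
By (12), $g_{v,t}$ vanishes on $I\setminus K_{v_0}$. On $K_{v_0}$ we have $|\ell-\ell_0|\le6b$. Hence
$$0\le g_{v,t}\le6b\,\mathbf 1\{|\ell_0|\le6b\}\quad\text{on }I.$$

Call such a pair $(v,t)$ *admissible* if $\int_Ig_{v,t}\,d\mu\le24\theta/b$. In a cell of index $j\ge1$, every pair is admissible by (13). In a cell of index $0$ we have $\theta/b=\delta^2$, and (5) and (a) give
$$\int_Ig_{v,t}\,d\mu\le\Phi_\mu(v,t)-H_\mu(v)+\delta^2.$$
There, every pair with $\Phi_\mu(v,t)\le H_\mu(v)+\delta^2$ is admissible. In both cases $(v,t_v)$ is admissible.

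*Step 3: Choice of weights.* Fix a cell, and let $\chi$ be standard Gaussian for the moment. Consider two admissible pairs, with associated functions $\ell,g,X$ and $\ell',g',X'$. Since $|g-g'|\le|\ell-\ell'|$ and $|g-g'|\le g+g'$,
$$\mathbb E(X-X')^2\le\beta\int_I(g-g')^2d\mu\le48\beta\theta\,\frac{\max_{K_{v_0}}|\ell-\ell'|}{b}.$$
The functions $\ell$ lie in a ball of radius $6b$ for the seminorm $\max_{K_{v_0}}|\cdot|$, on a space of dimension $k+1$. The family of admissible $X_{v,t}$ thus has $L^2$ diameter at most $C\sqrt{\beta\theta}$. Its covering number at radius $\alpha\sqrt{\beta\theta}$ is at most $(C/\alpha^2)^{k+1}$ for $\alpha\leq1$. It contains $X_{v_0,t_{v_0}}=0$.

By (T2) and Markov's inequality, there is $\sigma=C\sqrt{\beta\theta}$, the same for all cells, such that
$$\{\chi:|X_{v,t}(\chi)|\le\sigma\text{ for all admissible pairs of the cell}\}$$
has Gaussian measure at least $1/2$. This set is closed, symmetric, and convex.

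By (T3) and (14), we can fix $\Lambda$ so that, for large $s$, the intersection of these sets over all cells has measure at least $e^{-c_0s}$, and Step 2 imposes at most $c_0s$ equations. Let $\chi$ now be the point given by (T4). Replacing $\chi$ by $-\chi$ if needed, at least $c_0s/2$ of its coordinates equal $-1$. The measure $\nu$ vanishes on those atoms.

*Step 4: Error bound.* The definitions of $\beta$, $\delta$, and $\theta$ give
$$\sigma\le Cw^{-(d-1)/4}s^{-\gamma},\qquad\sigma^2/\delta^4\le C(\delta/\sqrt w)^{d-1}.$$
Take $C_2$ large enough that $2\sigma<\delta^2$. It remains to show $|H_\nu(v)-H_\mu(v)|\le\sigma$ for all $v\in\Sigma$.

If $h_v<0$, the convex functions $\Phi_\nu(v,\cdot)$ and $\Phi_\mu(v,\cdot)$ agree near $t_v$, so their minima are equal.

Otherwise $v$ lies in a cell, and (17) gives
$$H_\nu(v)\le\Phi_\nu(v,t_v)\le H_\mu(v)+\sigma.$$
Let $t$ be the minimizer in (16), and suppose that $(v,t)$ is not admissible. Then the cell has index $0$, and some $t'$ between $t_v$ and $t$ satisfies $\Phi_\mu(v,t')=H_\mu(v)+\delta^2$. The pair $(v,t')$ is admissible, so convexity gives
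$$H_\mu(v)+\delta^2-\sigma\le\Phi_\nu(v,t')\le\Phi_\nu(v,t_v)\le H_\mu(v)+\sigma .$$
This contradicts $2\sigma<\delta^2$. Hence $(v,t)$ is admissible, and $H_\nu(v)\ge\Phi_\mu(v,t)-\sigma\ge H_\mu(v)-\sigma$. ∎

Repeating this step gives our first main result.

**Theorem IV.7** *(Sufficient number of samples):* Let $k\ge2$, $\epsilon\in(0,1/2]$, and $\eta\in(0,r]$. Every set of $N$ samples in $D\mathbb B$ has an $\eta$-summary with at most $C\lceil S\rceil$ atoms. For any constraint data, there is an $\eta$-test with at most $C\lceil S\rceil\log(2+D/\eta)$ bits.

*Proof:* By Lemma IV.1, we need a reweighting within distance $\rho$. Keeping all samples gives the first term of (10). Proposition IV.3, applied with $\min(\rho,1)$, gives the second. It remains to obtain the third when $k\ge3$ and $\rho<T^{-2/d}$.

Suppose that the current measure $\mu$ has $\bar s\ge C_3T$ atoms, with $C_3$ to be chosen. Put $w_p=4^pT^{-2/d}$, and split the atoms by their current heights:
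$$A_0=\{a\le w_0\},\qquad A_p=\{w_{p-1}<a\le w_p\}\quad(p\ge1).$$
Then $\mu(A_p)\le C_1w_p^{-d/2}$. For $p\ge1$ this is Lemma IV.4, and for $p=0$ it holds because $w_0^{-d/2}=T$.

Let $\kappa=(d-1)/(2+2\gamma)\in(0,d)$. Some $p$ satisfies
$$|A_p|\ge(1-2^{-\kappa})2^{-\kappa p}\,\bar s,$$
and $w_p\le8\sqrt k$ for this $p$. Let $I$ consist of the $s=\lceil|A_p|/2\rceil$ lightest atoms of $A_p$. Each has mass at most $\mu(A_p)/s$. Also,
$$sw_p^{d/2}\ge c\,2^{(d-\kappa)p}\,\bar s/T\ge C_2$$
if $C_3$ is large. Proposition IV.6 therefore removes $s'\in[cs,s]$ atoms. Since $\kappa(1+\gamma)=(d-1)/2$, its error is at most
$$CT^{\frac{d-1}{2d}}\,s\,(2^{\kappa p}s)^{-1-\gamma}\le CT^{\frac{d-1}{2d}}\,s'\,\bar s^{-1-\gamma}\le CT^{\frac{d-1}{2d}}\sum_{i=\bar s-s'+1}^{\bar s}i^{-1-\gamma}.$$

Repeat this step as long as the number of atoms exceeds
$$s_*=C_4T\big(T^{-2/d}/\rho\big)^{1/\gamma}\ge C_4T,\qquad C_4\ge C_3.$$
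The ranges of summation in different steps are disjoint. They lie above $s_*/2$, because $s'\le(\bar s+1)/2$. The total error is thus at most
$$CT^{\frac{d-1}{2d}}s_*^{-\gamma}=CC_4^{-\gamma}\rho,$$
which is at most $\rho$ for large $C_4$.

For the test, take an $\eta/2$-summary. Round its atoms and weights so that it moves by at most $\eta/2$ in $\mathcal W_1$. There are at most $C(2+D/\eta)^{d/2}$ atoms, so $C\log(2+D/\eta)$ bits per atom suffice. The rounded distribution $\mathbb Q$ satisfies (8) by Lemma IV.1, and the test reports whether $\mathcal U(x;\mathbb Q,r)$ is nonempty. ∎

### B. Necessary Number of Samples

The lower bound rests on the following estimate, proved by the Fourier method of discrepancy theory [23]. For a positive integer $L$, let
$$\Gamma=\{1/L,2/L,\dots,1\}^d,\qquad\Omega=[0,1]^{d-1}\times[-k,k].$$
For $(y,t)\in\Omega$ and $p\in\Gamma$, put $\varphi_{y,t}(p)=(y,1)^Tp-t$.

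**Lemma IV.8** *(Tail expectations determine weights on a grid):* For every $\alpha\in\mathbb R^\Gamma$,
$$\max_{(y,t)\in\Omega}\Big|\sum_{p\in\Gamma}\alpha_p\,(\varphi_{y,t}(p))_+\Big|\ge cL^{-3/2}\|\alpha\|.$$

*Proof:* Let $E$ be the maximum. Put $b=1/(4L)$ and
$$\psi(t)=(t+b)_+-2(t)_++(t-b)_+=(b-|t|)_+ .$$
For fixed $y$, the function $t\mapsto\sum_p\alpha_p\psi(\varphi_{y,t}(p))$ is supported in $[-b,d+b]$ and bounded by $4E$.

The Fourier transform $\hat\psi(\lambda)=\sin^2(\pi b\lambda)/(\pi\lambda)^2$ is at least $cL^{-2}$ on $[L,2L]$. Writing $\hat\alpha(\omega)=\sum_p\alpha_pe^{-2\pi i\omega^Tp}$, Plancherel's theorem gives
$$E^2\ge cL^{-4}\int_L^{2L}|\hat\alpha(\lambda y,\lambda)|^2d\lambda .$$
Integrate over $y\in[0,1]^{d-1}$ and substitute $\omega=(\lambda y,\lambda)$. The Jacobian is at most $(2L)^{d-1}$, and the image contains $[0,L]^{d-1}\times[L,2L]$. This cube is a period cell of $\hat\alpha$, on which $\int|\hat\alpha|^2=L^d\|\alpha\|^2$. Hence $E^2\ge cL^{-3}\|\alpha\|^2$. ∎

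**Theorem IV.9** *(Necessary number of samples and bits):* Let $k\ge2$, $\epsilon\in(0,1/2]$, $\eta\in(0,r]$, $D>0$, and $N\ge1$. There are $N$ samples in $D\mathbb B$ for which every $\eta$-summary has at least $\lfloor cS\rfloor$ atoms. Moreover, every $\eta$-test for (9) uses at least $\lfloor cS\rfloor$ bits.

*Proof:* We normalize $D=1$ and write $\mu=\hat{\mathbb P}_N/\epsilon$. For every $q\geq 1$, the unit sphere contains $q$ points at mutual distances at least $cq^{-1/d}$, with $c\leq1$. In each construction below, all unassigned samples are placed at the origin. Let $c_1\le1/4$ be a small constant, fixed in Case 1.

*Case 1: $c_1S\ge T$.* Put $L=\lfloor(c_1S/T)^{1/d}\rfloor$, $s=L^d$, and $q=\lfloor T/2\rfloor$. Then
$$qs\ge2^{-d-2}c_1S,\qquad\epsilon N\ge S/T\ge4s.$$
Choose $q$ separated unit vectors as above. Let $\tau$ be a small constant multiple of $T^{-1/d}$, independent of $c_1$.

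Complete each chosen vector $e$ to an orthonormal basis $e,e_0,\dots,e_{d-1}$. Its *cluster* consists of the apex $o=e/2$ and the grid points
$$\xi_p=o+\tau\Big(e_0+\sum_{i=1}^{d-1}p_ie_i\Big)+\tau^2p_d\,e\in\mathbb B,\qquad p\in\Gamma.$$
Place $\lceil\epsilon N\rceil$ samples at the apex and $\lfloor\epsilon N/(4s)\rfloor$ samples at each grid point. A cluster uses at most $2\epsilon N$ samples, so all $q$ clusters use at most $N$. Each apex has mass at least $1$, and each grid point has mass $\mu_p\in[\frac1{8s},\frac1{4s}]$.

Fix a cluster. For $(y,t)\in\Omega$, let
$$v=e+\tau\Big(-te_0+\sum_{i=1}^{d-1}y_ie_i\Big),\qquad\|v\|\le2 .$$
Call $v^T(\xi-o)/\tau^2$ the *value* of a point $\xi$. The apex has value $0$, and $\xi_p$ has value $\varphi_{y,t}(p)\ge-k$.

Every other sample has value at most $-1$. For the origin, this follows from $v^To=1/2$. A point of another cluster has the form $\xi=e'/2+\zeta$, with $\|\zeta\|\le C\tau$ and $|e'^T\zeta|\le\tau^2$. With $\Delta=\|e-e'\|\ge cT^{-1/d}$,
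$$v^T(\xi-o)\le-\Delta^2/4+C\tau\Delta+C\tau^2\le-\tau^2.$$

Let $\Psi_\nu(y,t)=(H_\nu(v)-v^To)/\tau^2$. By (6), this is the largest total value of a portion of $\nu$ of unit mass. Since the apex has $\mu$-mass at least $1$ and the grid has $\mu$-mass at most $1/4$,
$$\Psi_\mu(y,t)=\sum_p\mu_p(\varphi_{y,t}(p))_+.\tag{18}$$
Put $\rho'=2\rho/\tau^2$. By (10), $s\le c_1(T^{-2/d}/\rho)^{1/\gamma}$, and so
$$\rho'\le Cc_1^\gamma s^{-\gamma}.\tag{19}$$
In particular, $\rho'\le1/24$ if $c_1$ is small.

Now let $\nu$ be a reweighting with $\operatorname{dist}(\mu,\nu)\le\rho$, so that $|\Psi_\nu-\Psi_\mu|\le\rho'$ on $\Omega$. Let $\nu_o$ and $\nu_\Gamma$ be its masses on the apex and on the grid. We bound them using two choices of $(y,t)$.

- At $t=k$, every point except the apex has value at most $-1$, and $\Psi_\mu=0$. Hence $\nu_o\ge1-\rho'$.
- At $(y,t)=(0,-1)$, the grid values lie in $[1,2]$, and $\Psi_\mu\in[\frac18,\frac12]$. From $\Psi_\nu\le2\nu_\Gamma$ we get $\nu_\Gamma\ge\rho'$, so $\nu_o+\nu_\Gamma\ge1$. Then $\Psi_\nu\ge\min(\nu_\Gamma,1)$, which forces $\nu_\Gamma<1$.

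For arbitrary $(y,t)$, we can therefore assemble a unit mass from all grid points of positive value, then the apex, and then other grid points of total mass at most $\rho'$. This shows
$$0\le\sum_p\nu_p(\varphi_{y,t}(p))_+-\Psi_\nu(y,t)\le k\rho'.$$
With (18) and Lemma IV.8, we obtain
$$cL^{-3/2}\|(\nu_p-\mu_p)_{p}\|\le(k+1)\rho'.$$
If $\nu$ omitted at least half of the grid, the left side would be at least $cL^{-3/2}s^{-1/2}=cs^{-\gamma}$. This contradicts (19) for small $c_1$. The argument applies to every cluster, so $\nu$ has at least $qs/2$ atoms.

For the memory bound, the Gilbert–Varshamov bound gives at least $e^{s/8}$ subsets of $\Gamma$ whose pairwise symmetric differences exceed $s/4$. In each cluster independently, populate only the grid points of one such subset. Identity (18) still holds. By Lemma IV.8 and (19), any two of the resulting sample sets are at distance at least $c\tau^2s^{-\gamma}>2\rho$, again for small $c_1$. There are at least $e^{qs/8}$ of them, so Lemma IV.1 gives $B\ge qs/8$.

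*Case 2: $c_1S<T$.* Let $q=\lfloor c_2S\rfloor$, with $c_2\le c_1/2$ small. There is nothing to prove if $q=0$. Otherwise choose $q$ unit vectors at mutual distances at least $\Delta=cq^{-1/d}\leq 1$. Since $q\le c_2\rho^{-d/2}$, we have $\Delta^2>4\rho$ for small $c_2$.

Place $\lceil\epsilon N\rceil$ samples at each chosen vector. This is possible because $q\le T/2$ and $q\le N/2$. Consider a measure $\nu$ of mass $T$ on these points and the origin, and a chosen vector $e$. Then $H_\nu(e)=1$ if $e$ has mass at least $1$, and $H_\nu(e)\le1-\Delta^2/2<1-2\rho$ if $e$ has no mass.

A summary must therefore keep all $q$ points. Populating an arbitrary subset of them gives $2^q$ sample sets at mutual distances greater than $2\rho$, so $B\ge q$. ∎

**Remark IV.10** *(Online cost with the standard radius):* For large $N$, the radius prescribed in [5] and used in [1] is a constant multiple of $N^{-1/k}$. Let the uncertainty be bounded, and let $\eta$ be a fixed fraction of this radius. Theorem IV.7 then keeps $O(N^{2(k-1)/(k(k+2))})$ samples. The exponent is largest at $k=3$, where it equals $4/15$.

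For fixed $m$, $M$, and $k$, the operation count in [1, Table I] for an SOCP with $s$ samples is $O(s^{7/2})$. By that count, compression reduces the cost per state from $O(N^{7/2})$ to $O(N^{14/15})$. Asymptotically, solving the compressed program thus costs less than one pass over the samples. •

**Remark IV.11** *(Role of the risk level):* The third term of (10) is a weighted geometric mean of $T$ and the second term. It therefore plays no role under the standing assumption $\epsilon\le1/N$ of [1]. Under that assumption and those of Remark IV.10, $\rho$ grows at least like $N^{1-1/k}$. Once $\rho\ge2$, any single sample is an $\eta$-summary. •

Table I compares Theorems IV.7 and IV.9 with the bounds that follow from earlier work.

**Table I.** Number of points retained, for fixed $k\ge2$ and $\eta\le\epsilon D$.

| Method | Number of points | Risk level |
|---|---|---|
| Approximation in $\mathcal W_1$ on a grid | $O((D/\eta)^k)$ | any |
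| Zonoid approximation [14], [15] | $O((D/\eta)^{2k/(k+3)})$ | any |
| Polytope approximation [11], [12] | $O((\epsilon D/\eta)^{(k-1)/2})$ | $\epsilon\le1/N$ |
| Theorems IV.7 and IV.9 | $\Theta(S)$ in the worst case | $\epsilon\le1/2$ |

## V. Controller Analysis

An $\eta$-summary $\mathbb Q$ also defines a controller. Enlarge the radius by $\eta$ and let
$$u^\circ(x)=\arg\min\big\{\|u-u_{\rm nom}(x)\|^2:u\in\mathcal U(x;\mathbb Q,r+\eta)\big\}.$$

**Proposition V.1** *(Validity and accuracy of the compressed controller):* Wherever it is defined, $u^\circ(x)$ satisfies the constraints of (2).

Suppose in addition that, at a state $x$, some $\hat u$ makes the left side of (3), with $\hat{\mathbb P}_N$ and radius $r$, at most $-\varsigma<0$ for all $l$. Let $\bar R$ bound $\|R_l(x)^T\underline u\|$ for all $l\in[M]$ and $u\in\{\hat u,u^*(x)\}$. If $\lambda=2\eta\bar R/(\epsilon\varsigma)\le1$, then $u^\circ(x)$ is defined and
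$$\|u^\circ(x)-u^*(x)\|\le\sqrt\lambda\,\|\hat u-u_{\rm nom}(x)\|.$$

*Proof:* Lemma IV.1, applied at radius $r+\eta$, gives
$$\mathcal U(x;\hat{\mathbb P}_N,r+2\eta)\subseteq\mathcal U(x;\mathbb Q,r+\eta)\subseteq\mathcal U(x;\hat{\mathbb P}_N,r).$$
This proves the first claim.

By convexity, $u_\lambda=(1-\lambda)u^*+\lambda\hat u$ satisfies the original constraints with margin $\lambda\varsigma$. Increasing the radius by $2\eta$ raises their left sides by at most $2\eta\bar R/\epsilon=\lambda\varsigma$. Hence $u_\lambda\in\mathcal U(x;\mathbb Q,r+\eta)$. Since $u^*$ is the projection of $u_{\rm nom}$ onto a convex set containing $u^\circ$,
$$\begin{aligned}\|u^\circ-u^*\|^2&\le\|u^\circ-u_{\rm nom}\|^2-\|u^*-u_{\rm nom}\|^2\\&\le\|u_\lambda-u_{\rm nom}\|^2-\|u^*-u_{\rm nom}\|^2\le\lambda\|\hat u-u_{\rm nom}\|^2.\qquad∎\end{aligned}$$

In particular, if the true distribution lies within distance $r$ of $\hat{\mathbb P}_N$, then $u^\circ$ satisfies the true CVaR constraints wherever it is defined. This holds even though $\mathbb Q$ need not be close to $\hat{\mathbb P}_N$ in Wasserstein distance.

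## VI. Conclusions

For uncertainty of fixed dimension $k\ge2$ and risk level at most $1/2$, we determined the worst-case order of the number of samples that a distributionally robust controller must retain to preserve its feasible sets, up to a tolerance in the Wasserstein radius. The same quantity gives the memory needed by a feasibility test, up to a logarithmic factor. The compressed controller satisfies the original constraints and is close to the original controller under strict feasibility. It remains open whether the logarithm in the memory bound can be removed, how fast an optimal summary can be computed, and how to maintain one as new samples arrive.

## References

[1] P. Mestres, K. Long, N. Atanasov, and J. Cortés, "Feasibility analysis and regularity characterization of distributionally robust safe stabilizing controllers," arXiv:2311.05813, 2023.

[2] K. Long, Y. Yi, J. Cortés, and N. Atanasov, "Safe and stable control synthesis for uncertain system models via distributionally robust optimization," in *American Control Conference*, 2023.

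[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[4] F. Castañeda, J. J. Choi, B. Zhang, C. J. Tomlin, and K. Sreenath, "Pointwise feasibility of Gaussian process-based safety-critical control under model uncertainty," in *IEEE Conference on Decision and Control*, 2021.

[5] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations," *Mathematical Programming*, vol. 171, 2018.

[6] N. Rujeerapaiboon, K. Schindler, D. Kuhn, and W. Wiesemann, "Scenario reduction revisited: fundamental limits and guarantees," *Mathematical Programming*, vol. 191, 2022.

[7] J. Fairbrother, A. Turner, and S. W. Wallace, "Problem-driven scenario generation: an analytical approach for stochastic programs with tail risk measure," *Mathematical Programming*, vol. 191, 2022.

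[8] R. Huang, J. Huang, W. Liu, and H. Ding, "Coresets for Wasserstein distributionally robust optimization problems," arXiv:2210.04260, 2022.

[9] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," *Annals of Statistics*, vol. 25, 1997.

[10] H. Huang and B. A. Slomka, "Approximations of convex bodies by measure-generated sets," arXiv:1706.07112, 2017.

[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[12] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *Journal of the ACM*, vol. 51, 2004.

[13] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Mathematica*, vol. 162, 1989.

[14] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Mathematica*, vol. 177, 1996.

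[15] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

[16] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," in *ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[17] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM Journal on Computing*, vol. 46, 2017. Numbering as in arXiv:1404.0339.

[18] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East Journal of Theoretical Statistics*, vol. 48, 2014.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, 1962.

[21] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes," *ACM Transactions on Algorithms*, vol. 18, 2022.

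[22] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier," in *Conference on Learning Theory*, 2015.

[23] J. Beck and W. W. L. Chen, *Irregularities of Distribution*. Cambridge University Press, 1987.
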